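# CONVERGENCE OF SHIFTING METHODS VIA THE CENTROID OF THREE ITERATES

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Grossmann's convergence theorem for shifting methods [5, Theorem 3]. The theorem concerns convex cone-constrained problems in reflexive Banach spaces, with a uniformly convex penalty and a primal functional that is finite and continuous at 0. We test each subproblem at the centroid of three consecutive shifts. The proof then needs no multiplier, no first order optimality condition and no duality theory. We also give a condensed proof of the companion theorem on local superlinear convergence [5, Theorem 4], under its original second order hypotheses.

## 1. Introduction; the subproblems

We work in the setting of [5, Section 2]. The spaces $W$ and $F$ are reflexive Banach spaces, and $X\subset W$ is closed and convex. For $a,b\in F$ the relation $a\leqslant b$ means that $b-a$ lies in a fixed closed convex cone $C$. The maps $f_0\colon X\to\mathbf R$ and $f\colon X\to F$ are continuous and convex, the latter with respect to this ordering. The problem to be solved is

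$$f_0(x)\to\min!\quad\text{s.t.}\quad x\in X,\ f(x)\leqslant 0, \tag{1.1}$$

and its primal functional is

$$\chi(u)=\inf\{f_0(x)\mid x\in X,\ f(x)\leqslant u\},\qquad u\in F.$$

Taking convex combinations of admissible pairs $(x,u)$ shows that $\chi$ is convex.

The penalty $\varphi\colon F\to\mathbf R$ is convex, coercive and Fréchet-differentiable. It is uniformly convex in the sense of [5, (2.2)], that is,

$$\varphi(z)\geqslant\varphi(c)+\varphi'(c)(z-c)+\delta(\|z-c\|)\qquad\text{for all } z,c\in F. \tag{1.2}$$

Here $\delta\geqslant0$ is a forcing function: $\delta(s_k)\to0$ implies $s_k\to0$.

Given a shift $y^k\in F$, both algorithms below compute $x^k$ and then $v^k$ such that

$$x^k\in\operatorname*{argmin}_{x\in X}\Big\{f_0(x)+\inf_{v\geqslant f(x)}\varphi(y^k+v)\Big\},\qquad v^k\in\operatorname*{argmin}_{v\geqslant f(x^k)}\varphi(y^k+v). \tag{1.3}$$

As in [5], the existence of $x^k$ is presupposed. The point $v^k$ exists because a continuous convex coercive functional attains its minimum on every nonempty closed convex subset of a reflexive space.

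By (1.3), $f_0(x^k)+\varphi(y^k+v^k)\leqslant f_0(x)+\varphi(y^k+u)$ whenever $x\in X$ and $f(x)\leqslant u$. We take the infimum over $x$, first for $u=v^k$ and then for arbitrary $u$. This gives $f_0(x^k)=\chi(v^k)$ and

$$\chi(v^k)+\varphi(y^k+v^k)\leqslant\chi(u)+\varphi(y^k+u)\qquad\text{for all } u\in F. \tag{1.4}$$

In particular, $\chi(v^k)$ is finite and $\chi$ never equals $-\infty$. This way of reading a subproblem goes back to Everett [4] and is also the starting point of [5].

## 2. The first order shifting method

ALGORITHM 1

step 1: Start from an arbitrary $y^1\in F$, with $k=1$.

step 2: Compute $x^k$ and $v^k$ from (1.3).

step 3: Put $y^{k+1}=y^k+v^k$, increase $k$ by one and return to step 2.

THEOREM 1 ([5, Theorem 3 and the remark following it]). *Under the assumptions of Section 1, let $\chi$ be finite and continuous at $0$. Then the iterates of algorithm 1 satisfy $v^k\to0$ and $f_0(x^k)\to\chi(0)$, and every strong or weak accumulation point of $\{x^k\}$ solves* (1.1).

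*Proof.* Put
$$t_k=\chi(v^k)+\varphi(y^{k+1})-\varphi(y^k).$$
The choice $u=0$ in (1.4) gives $t_k\leqslant\chi(0)$.

Next choose $u=\frac23v^k+\frac13v^{k+1}$, so that $y^k+u$ is the centroid $c^k=\frac13(y^k+y^{k+1}+y^{k+2})$. Add the inequalities (1.2) for $c=c^k$ and $z=y^k,y^{k+1},y^{k+2}$. The linear terms cancel, leaving

$$3\varphi(c^k)\leqslant\varphi(y^k)+\varphi(y^{k+1})+\varphi(y^{k+2})-D_k,\qquad D_k=\sum_{j=k}^{k+2}\delta(\|y^j-c^k\|). \tag{2.1}$$

By (1.4), the convexity of $\chi$ and (2.1),

$$\begin{aligned}
3\chi(v^k)+3\varphi(y^{k+1})&\leqslant3\chi(u)+3\varphi(c^k)\\
&\leqslant2\chi(v^k)+\chi(v^{k+1})+\varphi(y^k)+\varphi(y^{k+1})+\varphi(y^{k+2})-D_k .
\end{aligned}$$

This is exactly $t_k+D_k\leqslant t_{k+1}$. Thus $\{t_k\}$ is nondecreasing and bounded above, so $D_k\to0$. Since $\delta$ is forcing,

$$\|v^k\|\leqslant\|y^{k+1}-c^k\|+\|y^k-c^k\|\to0 .$$

The continuity of $\chi$ at $0$ now gives $f_0(x^k)=\chi(v^k)\to\chi(0)$. The triples $(x^k,v^k,f_0(x^k))$ lie in the set
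$$\{(x,v,s)\in X\times F\times\mathbf R\mid f(x)\leqslant v,\ f_0(x)\leqslant s\},$$
which is closed and convex, hence weakly closed. It therefore contains $(x^*,0,\chi(0))$ for every strong or weak accumulation point $x^*$ of $\{x^k\}$. This says that $x^*$ solves (1.1). ∎

*Remarks.* 1. Once the iterates exist, the only property of $\varphi$ used is (2.1), which is Jensen's inequality with a remainder. It contains no derivative, and it persists when any finite convex functional is added to $\varphi$. So the same proof covers nondifferentiable penalties such as $\varphi(u)=\|u\|^2+\|u\|$ on a Hilbert space, which are excluded in [5].

2. The closest earlier argument is Grossmann's. The number $t_k$ equals his dual value $\tau(y^k)$, and the plan of showing that it increases and is bounded is his, as is the final passage to the limit. The simplification lies in the central step. To obtain the increase, [5] passes to a comparison problem in $\mathbf R\times F$ and derives a variational inequality for it. It then relaxes the next subproblem to a half-space and solves the relaxation by the Kuhn–Tucker conditions. Here one substitution in (1.4) replaces all four steps.

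3. The other proofs that we know for methods of this type also pass through multipliers. For quadratic penalties they go back to Rockafellar [8], [9], who identified the method with the proximal point algorithm for the dual problem; see [1] for a recent treatment. For nonquadratic penalties one uses the Bregman proximal method of Eckstein [3] and the three-point identity of Chen and Teboulle [2]. Iusem and Gárciga Otero [6] treat cone constraints in Banach spaces. Yan and He [10] give a particularly short analysis, which is finite dimensional, assumes a saddle point and estimates averages of the iterates.

Even in its most economical form, this route has two stages. One first shows that $p^k=\varphi'(y^{k+1})$ satisfies $-p^k\in\partial\chi(v^k)$. One then proves that a dual functional, or the Bregman distance to an optimal multiplier, is monotone along $\{p^k\}$. The proof above omits the first stage and introduces none of these objects.

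4. Testing a minimizer against a convex combination is a familiar device; see, for instance, the proof of [7, Theorem 3.3]. We have not seen the centroid of three consecutive shifts used for this purpose.

## 3. The second order shifting method

Suppose in addition that $\chi$ is twice continuously Fréchet-differentiable on a ball $\|u\|<\varepsilon$, that $\varphi$ is twice continuously Fréchet-differentiable on $F$, and that for some $\gamma>0$

$$\varphi''(u)(w,w)\geqslant\gamma\|w\|^2\qquad\text{for all } u,w\in F. \tag{3.1}$$

By Taylor's formula, (1.2) then holds with $\delta(s)=\frac12\gamma s^2$. Hence for each $p\in F^*$ the continuous convex functional $\varphi-p$ is coercive and has a minimizer $y$, at which $\varphi'(y)=p$. So $\varphi'$ maps $F$ onto $F^*$.

ALGORITHM 2

steps 1, 2: As in algorithm 1.

step 3: Determine $y^{k+1}$ from

$$\varphi'(y^{k+1})=\varphi'(y^k+v^k)+\chi''(v^k)v^k, \tag{3.2}$$

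increase $k$ by one and return to step 2.

THEOREM 2 ([5, Theorem 4]). *Under the assumptions of Section 1 and of this section, let the first problem in* (1.3) *be solvable for every shift. Then there is $\varrho>0$ with the following property. If $\|\chi'(0)+\varphi'(y^1)\|<\varrho$, all steps of algorithm 2 can be carried out, $v^k\to0$ and $\|v^{k+1}\|=o(\|v^k\|)$. In that case every strong or weak accumulation point of $\{x^k\}$ solves* (1.1).

*Proof.* Put $r^k=\chi'(0)+\varphi'(y^k)$. The choice $u=0$ in (1.4), the convexity of $\chi$ and (1.2) give

$$0\geqslant\chi(v^k)-\chi(0)+\varphi(y^k+v^k)-\varphi(y^k)\geqslant r^kv^k+\tfrac12\gamma\|v^k\|^2 .$$

Therefore, whenever $y^k$ is defined,

$$\|v^k\|\leqslant\tfrac2\gamma\|r^k\|. \tag{3.3}$$

Since $\chi''$ is continuous at $0$, the remainder $R(u)=\chi'(0)-\chi'(u)+\chi''(u)u$ is $o(\|u\|)$ as $u\to0$. Choose $\sigma\in(0,\varepsilon)$ such that $\|R(u)\|\leqslant\frac14\gamma\|u\|$ for $\|u\|<\sigma$, and let $\varrho=\frac12\gamma\sigma$.

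If $\|r^k\|<\varrho$, then $\|v^k\|<\sigma$ by (3.3). So the right side of (3.2) is defined, and $y^{k+1}$ exists because $\varphi'$ is onto. At the minimizer $v^k$ in (1.4) we have $\varphi'(y^k+v^k)=-\chi'(v^k)$. Thus (3.2) reads $r^{k+1}=R(v^k)$, and

$$\|r^{k+1}\|\leqslant\tfrac14\gamma\|v^k\|\leqslant\tfrac12\|r^k\| .$$

By induction all iterates exist and $r^k\to0$. Now (3.3) yields $v^k\to0$ and

$$\|v^{k+1}\|\leqslant\tfrac2\gamma\|R(v^k)\|=o(\|v^k\|).$$

The last paragraph of the proof of Theorem 1 applies unchanged and gives the assertion on accumulation points. ∎

*Remark.* Unlike the proof of Theorem 1, this proof rests on the same estimates as the original: both (3.3) and $R(u)=o(\|u\|)$ occur in [5]. We have removed the level sets, reduced the induction to the identity $r^{k+1}=R(v^k)$, and supplied the solvability of (3.2), which is left implicit there.
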